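# Adding Actions without Restarting: A Short Proof via Node Totals

Claude

*Autonomous unpublished manuscript*

## Abstract

An equilibrium-finding algorithm that runs on an abstraction of a game may discover that the abstraction lacks important actions. Brown and Sandholm [2015] showed that counterfactual regret minimization can add such actions and carry on. Their main theorem states that regrets and average strategies spliced together from two separate runs are exactly those of a single run in the enlarged game.

We give a short, self-contained proof of this theorem, for any number of players and arbitrary play in both runs. We summarize a run by two totals per player at each node. Regrets come from differences of the first total along edges, and average strategies are ratios of the second. Every splicing rule then follows from cutting one path at one edge. We also prove the accompanying convergence bound directly, without its hypothesis on the number of further iterations.

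## 1 Introduction

Large imperfect-information games are commonly solved by keeping a few actions at each decision and running *counterfactual regret minimization (CFR)* [Zinkevich *et al.*, 2007] on what remains. Which actions matter often becomes clear only during the run. One would like to add them at that point, but CFR's guarantee concerns regrets that come from an actual sequence of play, and nobody has played in the new part of the tree.

Brown and Sandholm [2015] supply the missing history by playing a *recovery game*, adapted from Burch *et al.* [2014], and splicing its regrets and average strategies into the old ones. Their Theorem 1 shows that the result does come from an actual sequence of play. Their Theorem 2 shows how much to discount that sequence so that CFR's bound continues to hold.

Later work has studied other initializations. CFR can be warm started from a single strategy profile [Brown and Sandholm, 2016a], and a pruned branch can be filled in with a near-best response [Brown and Sandholm, 2016b]. Zhang and Sandholm [2021] add information sets on which past losses did not depend. Wang *et al.* [2026] reconstruct the multiplicative weight that a newly added pure strategy would have accumulated. These methods do not splice two arbitrary runs, and we know of no later proof of the splicing theorem.

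We present a proof that works with nodes instead of information sets. The splicing rules distinguish four kinds of actions and assign each a regret and an average probability. A node, however, is simply old or new, and one calculation for each kind gives all eight assignments. We then derive the convergence bound from a single potential. Neither proof relies on an outside result. Section 6 identifies the ideas that we inherit and the limits of our comparison with the original proofs.

## 2 Setting, Notation, and Background

We consider finite extensive-form games with perfect recall, any number of players, and arbitrary payoffs. Action $a$ at node $h$ leads to the child $h\cdot a$. An information set $I$ has an owner $P(I)$ and actions $A(I)$. Player $j$ has information sets $\mathcal I_j$, at most $|A_j|$ actions at each, and payoffs $u_j$ whose range has length $\Delta_j$.

Let $\sigma$ be a strategy profile. We write $\pi_j^\sigma(h)$ for the product of player $j$'s action probabilities on the path to $h$. We write $\pi_{-j}^\sigma(h)$ for the product of the other probabilities on that path, including those of chance. By perfect recall, $\pi_j^\sigma(h)$ has a common value $\pi_j^\sigma(I)$ on each $I\in\mathcal I_j$.

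Let $u_j^\sigma(h)$ be the expected payoff when play starts at $h$. For $I\in\mathcal I_j$, the *counterfactual values* are

$$v^\sigma(I)=\sum_{h\in I}\pi_{-j}^\sigma(h)\,u_j^\sigma(h),\qquad v^\sigma(I,a)=\sum_{h\in I}\pi_{-j}^\sigma(h)\,u_j^\sigma(h\cdot a),$$

and the *instantaneous regret* is $r^\sigma(I,a)=v^\sigma(I,a)-v^\sigma(I)$.

A *run* is a finite sequence of profiles $\sigma^t$ with weights $\alpha_t\ge0$. Its *regrets* and *average strategy* are

$$R(I,a)=\sum_t\alpha_t\,r^{\sigma^t}(I,a),\qquad \bar\sigma(I,a)=\frac{\sum_t\alpha_t\,\pi_j^{\sigma^t}(I)\,\sigma^t(I,a)}{\sum_t\alpha_t\,\pi_j^{\sigma^t}(I)}.$$

Where the denominator is zero, the run places no constraint on the average strategy, so we read equations about averages with the denominator cleared. Section 6 treats the alternative convention $0/0=0$. Player $j$'s regret in the whole game is

$$R_j=\max_{\sigma_j^*}\sum_t\alpha_t\big(u_j(\sigma_j^*,\sigma_{-j}^t)-u_j(\sigma^t)\big).$$

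Write $x_+=\max\{x,0\}$. A player *follows CFR* by choosing $\sigma(I,\cdot)$ proportional to the current $R_+(I,\cdot)$, or uniformly if that vector is zero. A profile is an *$\epsilon$-equilibrium* if no player can gain more than $\epsilon$ by deviating.

## 3 Adding Actions without Restarting

This section states the construction and results of Brown and Sandholm [2015]. The proofs follow in Sections 4 and 5.

A game $\Gamma$ is enlarged to $\Gamma'$ by giving player $i$ extra actions at some information sets. We call the nodes, information sets, and actions of $\Gamma$ *old*, and all others *new*. The new nodes form an *imperfect-information subgame* $S$: descendants of new nodes are new, and no information set contains both old and new nodes. The *head* $S_r$ consists of the old nodes that have a new action.

Suppose $\sigma^1,\dots,\sigma^T$ were played in $\Gamma$, each with weight 1. For $h\in S_r$ let

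$$q(h)=\sum_{t=1}^T\pi_{-i}^{\sigma^t}(h),\qquad Q=\sum_{h\in S_r}q(h).$$

The *recovery game* is defined when $Q>0$. Chance first selects $h\in S_r$ with probability $q(h)/Q$. Player $i$ observes the information set $I$ containing $h$ and either stops or takes a new action, after which play proceeds in $S$. Stopping pays $\sum_t v^{\sigma^t}(I)/\sum_{h'\in I}q(h')$, although our proof allows any stopping payoffs. The recovery game has perfect recall, because each player's record of moves is the record in $\Gamma'$ with the old actions deleted.

Suppose $\tau^1,\dots,\tau^{T_S}$ are played in the recovery game, each with weight $\lambda=Q/T_S$. Brown and Sandholm take $T_S=Q$, so that $\lambda=1$. Since $Q$ need not be an integer, we allow any positive integer $T_S$.

We mark quantities from the two runs by $\Gamma$ and $S$. The *combined game* $\Gamma+S$ is $\Gamma'$ initialized as in Table 1.

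| Action $a$ at $I$ | $R_{\Gamma+S}(I,a)$ | $\bar\sigma_{\Gamma+S}(I,a)$ |
|---|---|---|
| $I$ old, $a$ old | $R_\Gamma(I,a)$ | $\bar\sigma_\Gamma(I,a)$ |
| $I$ old, $a$ new | $\lambda\sum_s v^{\tau^s}(I,a)-\sum_t v^{\sigma^t}(I)$ | $0$ |
| $I$ new, $P(I)=i$ | $R_S(I,a)$ | $0$ |
| $I$ new, $P(I)\ne i$ | $0$ | $\bar\sigma_S(I,a)$ |

*Table 1: The splicing rules.*

The main theorem says that these numbers could have arisen from playing in $\Gamma'$ all along.

**Theorem 1** (Brown and Sandholm)**.** *For any $T$ iterations in $\Gamma$ and any $T_S$ iterations in the recovery game, there is a run in $\Gamma'$ of $T\,T_S$ iterations, each of weight $1/T_S$, such that for every information set $I$ and every $a\in A(I)$,*

$$R_{\Gamma'}(I,a)=R_{\Gamma+S}(I,a)\qquad\text{and}\qquad\bar\sigma_{\Gamma'}(I,a)=\bar\sigma_{\Gamma+S}(I,a).$$

### 3.1 Discounting Prior Iterations

The run in Theorem 1 has total weight $T$, but its regret for the new actions may be large. Discounting compensates for this. For any run in any game, define

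$$\Phi_j=\sum_{I\in\mathcal I_j}\sum_{a\in A(I)}R_+(I,a)^2,\qquad K_j=|\mathcal I_j|\,\Delta_j^2\,|A_j|.$$

**Theorem 2.** *Take any run of total weight $T$ and any $w_j\ge0$ with $w_j\Phi_j\le K_jT$. Multiply all weights by $w_j$, and append $T'\ge0$ iterations of weight 1 in which player $j$ follows CFR. Then*

$$R_j\le|\mathcal I_j|\,\Delta_j\sqrt{|A_j|}\,\sqrt{w_jT+T'}.$$

This is Theorem 2 of Brown and Sandholm [2015] with two hypotheses removed. They require $w_j\le1$, and they require $T'$ to exceed both $T$ and a threshold set by the information set with the most regret.

**Corollary 1.** *In a two-player zero-sum game, let $w_1,w_2$ be as in Theorem 2. Discount by $w=\min\{w_1,w_2\}$, and let both players follow CFR for $T'$ further iterations, where $wT+T'>0$. Then the average strategies form a $2\epsilon$-equilibrium for*

$$\epsilon=\max_j\frac{|\mathcal I_j|\,\Delta_j\sqrt{|A_j|}}{\sqrt{wT+T'}}.$$

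## 4 Splicing Runs at the Nodes

Given a run, define two *totals* for every player $j$ and every node $h$, regardless of who acts there:

$$V_j(h)=\sum_t\alpha_t\,\pi_{-j}^{\sigma^t}(h)\,u_j^{\sigma^t}(h),\qquad M_j(h)=\sum_t\alpha_t\,\pi_j^{\sigma^t}(h).$$

A move by $j$ leaves $\pi_{-j}$ unchanged and multiplies $\pi_j$ by the probability of the move. So for $I\in\mathcal I_j$ the definitions in Section 2 read

$$R(I,a)=\sum_{h\in I}\big(V_j(h\cdot a)-V_j(h)\big),\qquad M_j(h\cdot a)=\bar\sigma(I,a)\,M_j(h)\quad\text{for }h\in I.\tag{1}$$

It therefore suffices to find the totals.

**Proof of Theorem 1.** For each pair $(t,s)$, let $\rho^{ts}$ follow $\sigma^t$ at old information sets, giving the new actions there probability zero, and follow $\tau^s$ at new information sets. Give each $\rho^{ts}$ weight $1/T_S$. We mark the totals of this run by primes.

*Let $g$ be an old node.* The path to $g$ lies in $\Gamma$, and play from $g$ never enters $S$. So the reach probabilities and expected payoffs at $g$ are the same under $\rho^{ts}$ as under $\sigma^t$. Each $t$ has total weight 1, so for every player $j$,

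$$V_j'(g)=V_j^\Gamma(g),\qquad M_j'(g)=M_j^\Gamma(g).\tag{2}$$

*Let $g$ be a new node,* and let $j$ denote any player other than $i$. Cut the path to $g$ at the edge that leaves its last old node $h$. Above this edge $\rho^{ts}$ follows $\sigma^t$, and below it $\rho^{ts}$ follows $\tau^s$. The edge itself is a move of player $i$ with probability zero. It is a factor of $\pi_i(g)$ and of $\pi_{-j}(g)$, so

$$V_j'(g)=0,\qquad M_i'(g)=0.\tag{3}$$

The edge is not a factor of $\pi_{-i}(g)$ or of $\pi_j(g)$. In these two products, the parts above the cut sum over $t$ to $q(h)$ and $M_j^\Gamma(h)$, respectively. In the recovery game under $\tau^s$, the parts above the cut are $q(h)/Q$ and $1$, and the parts below it are the same as under $\rho^{ts}$. Hence

$$\sum_t\pi_{-i}^{\rho^{ts}}(g)=Q\,\pi_{-i}^{\tau^s}(g),\qquad \sum_t\pi_j^{\rho^{ts}}(g)=M_j^\Gamma(h)\,\pi_j^{\tau^s}(g).$$

Multiply the first equation by $u_i^{\rho^{ts}}(g)=u_i^{\tau^s}(g)$. Summing both equations over $s$ with weight $1/T_S=\lambda/Q$ gives

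$$V_i'(g)=V_i^S(g),\qquad M_j'(g)=\frac{M_j^\Gamma(h)}{Q}\,M_j^S(g).\tag{4}$$

Now substitute (2)–(4) into (1). Edges with two old ends give the first row of Table 1, edges with one old end give the second, and edges with two new ends give the last two. For the average in the last row, the two ends of an edge in $S$ share the same $h$, so (4) scales both by the same factor. ∎

## 5 Bounding Regret with One Potential

An individual information set may exceed its usual CFR bound after discounting. This causes no difficulty, because regret in the whole game is controlled by the sum $\Phi_j$ alone.

**Proof of Theorem 2.** Discounting multiplies $\Phi_j$ by $w_j^2$, which leaves it at most $K_jw_jT$. Consider one further iteration, with profile $\sigma$ and $r=r^\sigma$. Since $(x+y)_+^2\le(x_++y)^2$, each $I\in\mathcal I_j$ satisfies

$$\sum_a\big(R(I,a)+r(I,a)\big)_+^2\le\sum_aR_+(I,a)^2+2\sum_aR_+(I,a)\,r(I,a)+\sum_ar(I,a)^2.$$

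The middle term vanishes, because $R_+(I,\cdot)$ is a multiple of $\sigma(I,\cdot)$ and $\sum_a\sigma(I,a)\,r(I,a)=0$. Also $|r(I,a)|\le\Delta_j\sum_{h\in I}\pi_{-j}^\sigma(h)\le\Delta_j$, since this sum is the probability of reaching $I$ when $j$ plays to reach it. Each iteration therefore adds at most $K_j$ to $\Phi_j$, and at the end

$$\Phi_j\le K_j\,(w_jT+T').\tag{5}$$

Now fix a strategy $\sigma_j^*$ and put $x(I,a)=\pi_j^{\sigma^*}(I)\,\sigma_j^*(I,a)$. For any profile $\sigma$, let play follow $(\sigma_j^*,\sigma_{-j})$ and add up the changes in $u_j^\sigma(h)$ from the root to the leaf. The expected change is zero at nodes where $j$ does not act. A node $h\in I\in\mathcal I_j$ is reached and left by action $a$ with probability $x(I,a)\,\pi_{-j}^\sigma(h)$. Taking expectations,

$$u_j(\sigma_j^*,\sigma_{-j})-u_j(\sigma)=\sum_{I\in\mathcal I_j}\sum_a x(I,a)\,r^\sigma(I,a).\tag{6}$$

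Summing over the run with its weights shows that the regret against $\sigma_j^*$ is $\sum_{I,a}x(I,a)R(I,a)$. Since $x\ge0$ and $\sum_ax(I,a)^2\le1$, the Cauchy–Schwarz inequality gives

$$\sum_{I,a}x(I,a)R(I,a)\le\sum_{I,a}x(I,a)R_+(I,a)\le\sqrt{|\mathcal I_j|\,\Phi_j}.$$

Together with (5), this is the claimed bound. ∎

**Proof of Corollary 1.** Let $W=wT+T'$. The weight $w$ satisfies the hypothesis of Theorem 2 for both players, so $R_1,R_2\le\epsilon W$.

The total $M_j$ equals $W$ at the root and changes only along $j$'s moves, so (1) gives $\pi_j^{\bar\sigma}(h)=M_j(h)/W$ at every node. Expected payoffs are linear in $\pi_j$. Thus the payoff of any strategy against $\bar\sigma_j$ is its weighted average payoff against the $\sigma_j^t$. When we add the two regrets, the realized payoffs cancel, leaving

$$\max_{\sigma_1}u_1(\sigma_1,\bar\sigma_2)+\max_{\sigma_2}u_2(\bar\sigma_1,\sigma_2)=\frac{R_1+R_2}{W}\le2\epsilon.$$

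As $u_1(\bar\sigma)+u_2(\bar\sigma)=0$, the left side is the sum of the two players' best gains from deviating. Both gains are nonnegative, so each is at most $2\epsilon$. ∎

## 6 What Is Simpler, and What Is Inherited?

The idea of treating $S$ as present but never entered is due to Brown and Sandholm [2015]. They observe that it preserves regrets outside $S\cup S_r$ and gives the other players zero regret inside $S$. The count $T\,T_S$ in their statement points to pairing every old iteration with every recovery iteration, so we credit that construction to them as well. Their formal proofs are in an extended version that we were unable to consult, and we therefore cannot offer a line-by-line comparison.

Our simplification lies in the verification. Once (1) is in place, no regret or average strategy has to be expanded, and no information set has to be examined. Actions entering $S$, whose regrets mix the two runs, need no argument of their own. Nor do we need to show that reach factors agree across an information set whose nodes descend from different head nodes, because we only compare the two ends of an edge.

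The ingredients of Section 5 are standard. The squared-regret potential comes from Blackwell [1956] and Hart and Mas-Colell [2000], and discounting prior regrets to restore a bound comes from Brown and Sandholm [2014]. Identity (6) is the known exact form of the decomposition of Zinkevich *et al.* [2007]; see also Farina *et al.* [2019]. We proved it by the telescoping argument of Kakade and Langford [2002]. Recovering a strategy from ratios of reach probabilities, as in (1), is the sequence-form correspondence [von Stengel, 1996]. Summing the potential over information sets before taking a square root is why no condition on $T'$ is needed.

The proof of Theorem 1 gives slightly more than its statement. Equations (2)–(4) determine the unnormalized strategy sums, which an implementation needs in order to continue averaging. The proof also applies to a weighted run in $\Gamma$: insert $\alpha_t$ in every sum over $t$, and give $\rho^{ts}$ weight $\alpha_t/T_S$. The theorem can therefore be applied repeatedly, for different players and with discounting in between.

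Finally, the zeros in the third row of Table 1 can be read as adopting the convention $0/0=0$. Equations (2)–(4) prove Theorem 1 under that convention too, provided $M_j^\Gamma(h)>0$ for all $h\in S_r$ and $j\ne i$. This holds whenever some $\sigma^t$ is fully mixed, as CFR's uniform first iteration is.

For arbitrary play, some such proviso is unavoidable under that convention. Suppose Player 2 chooses $L$ or $R$ and has always chosen $L$. Player 1, who does not see this choice, gains a new action after which Player 2 moves again. At the new information set below $R$, the recovery game's average is a probability vector. Yet any run that matches the old average never plays $R$, so its average there is $0/0$. This is why Section 2 leaves undefined averages unconstrained. The regret identities do not depend on either convention.

## 7 Conclusions

We proved that the regrets and average strategies of a combined game come from an actual run in the enlarged game. The proof computes two totals at old nodes and at new nodes, and reads off every splicing rule along an edge. A single potential then gives the convergence bound after discounting, and the bound holds for every number of further iterations.
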